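# Drift dependence of robust hedging prices in a Brownian filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hedging with one risky asset whose drift and volatility are chosen by an adverse player in a Brownian filtration. Bouchard, Moreau and Nutz showed that a drift interval containing zero has no effect on the price of a continuous European claim. We prove that, for any nondegenerate compact interval of positive volatilities, the superhedging prices of bounded Borel path-dependent claims determine the drift interval. For drifts in $[-\kappa,\kappa]$, every bounded nondecreasing function of $\kappa$ is the superhedging price of such a claim and, up to an additive constant, its price under controlled loss. The proofs rest on a stable version of the example of Dubins, Feldman, Smorodinsky and Tsirelson. It also shows that $dZ=b_t(Z)\,dt+dB$ has no solution in any Brownian filtration for a set of bounded predictable drifts $b$ that is open and dense in the supremum norm.

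## 1. Introduction

Consider an asset with price

$$
\frac{dX^\nu(t)}{X^\nu(t)}=\mu_t\,dt+\sigma_t\,dW_t,\qquad X^\nu(0)=1. \tag{1.1}
$$

An adverse player chooses $\nu=(\mu,\sigma)$, adapted to the Brownian motion $W$ and with values in a compact set $V$. The seller of a claim $g(X^\nu)$ responds with a nonanticipating trading strategy, which produces a wealth process $Y$. Let $\pi_V(g)$ be the infimum of the initial capitals for which $Y(T)\ge g(X^\nu)$ can be achieved for all $\nu$. Let $\gamma_V(g,p)$ be the corresponding infimum for the controlled-loss constraint $\mathbb E[\Psi(Y(T)-g(X^\nu))]\ge p$, where $\Psi$ is concave and increasing.

Bouchard, Moreau and Nutz [1, Theorem 4.1] treat $V=[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$ with $\underline\mu\le0\le\overline\mu$. When $g$ is a continuous function of $X^\nu(T)$ with polynomial growth, they obtain

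$$
\gamma_V(g,p)=\sup_{\nu:\ \mu\equiv0}\mathbb E[g(X^\nu)]+\Psi^{-1}(p). \tag{1.2}
$$

The drift interval has disappeared, as Girsanov's theorem suggests. Their proof, however, goes through a partial differential equation. In [1, Remark 4.3] they point out a difficulty with the change of measure: the new Brownian motion may fail to generate the filtration.

We ask whether this difficulty shows up in prices. *How much of $V$ can be recovered from the prices of all claims?* Formula (1.2) suggests that only the volatilities can be recovered. In fact, once volatility is uncertain, bounded Borel path-dependent claims reveal essentially all of $V$.

More precisely, let $V,V'\subset\mathbb R\times(0,\infty)$ be compact sets whose sections at fixed volatility are intervals, and let $V'$ contain two different volatilities. Theorem 4.1 states that

$$
\pi_{V'}\le\pi_V\quad\Longleftrightarrow\quad \{(\mu+\eta\sigma,\sigma):(\mu,\sigma)\in V'\}\subset V\ \text{ for some constant }\eta .
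$$

Thus the only change of drift that preserves all prices is a constant shift of the market price of risk. In particular, the prices determine all four endpoints of a rectangle with $0<\underline\sigma<\overline\sigma$. For $V=[-\kappa,\kappa]\times[\underline\sigma,\overline\sigma]$ with such volatilities, Theorem 4.3 realizes every bounded nondecreasing function of $\kappa$ as $\pi_V(g)=\gamma_V(g,p)-\Psi^{-1}(p)$ for a single claim $g$.

More noise does not remove the effect. If $W$ is multidimensional and only $(\mu,|\sigma|)$ is constrained, the criterion becomes $V'\subset V$ (Theorem 4.4). These results concern the strong formulation used in [1], and our claims are discontinuous and path-dependent. We complement them by extending (1.2) to bounded upper semicontinuous European claims when $\underline\sigma>0$.

The main tool is Theorem 2.1. We divide time into blocks that accumulate at an initial time, and attach to each block a short fingerprint of the path. The theorem says that, in a Brownian filtration, the drift of a process cannot keep encoding the fingerprint of the preceding block. The encoding only has to place the drift on the correct side of a threshold, with some margin. This tolerance gives the exact criteria above. It also gives Theorem 3.1: among bounded predictable drifts with the supremum norm, those for which $dZ=b_t(Z)\,dt+dB$ can be solved in some Brownian filtration are nowhere dense.

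Tsirelson [15] found a bounded drift with no strong solution; see also [7]. Dubins, Feldman, Smorodinsky and Tsirelson [4] constructed an equivalent change of measure after which the Brownian filtration is no longer Brownian, and [8] made its density uniformly close to one. Other presentations are given in [12, 5]. These works construct particular measures. What we need, and what appears to be new, is stability under perturbations of the drift, with the optimal radius and near every given drift.

Our argument follows the coupling method of cosiness [16, 6]. The scheme in which two copies that differ at one stage are likely to differ at the next is taken from this literature. A finite-field version due to Tsirelson is presented in [3, Section 2]. The fingerprints use the polynomial identity test [13], and the codes use Gilbert's greedy construction [9]. On the financial side, superhedging duality for measurable claims is proved for driftless strong models in [10]; see also [11]. That strong and weak formulations yield different sets of martingale laws is well known [14]. We are not aware of an earlier result showing that the drift set changes the superhedging price.

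Section 2 establishes the obstruction in a general Brownian filtration. Section 3 applies it to equations with bounded drift, and Section 4 to hedging.

## 2. An obstruction in Brownian filtrations

### 2.1. Setup

Fix $T>0$. A *Brownian basis* is a complete probability space with the augmented filtration $\mathbb G=(\mathcal G_t)_{t\le T}$ generated by a real random variable $\zeta$, known at time $0$, and an independent Brownian motion $\mathbf W$ with finitely or countably many components. In any filtration, a *Brownian motion with drift $e$* is a process $Z=B+\int_0^\cdot e_t\,dt$, where $B$ is a real Brownian motion of that filtration and $e$ is bounded and progressively measurable.

**Blocks.** Fix $t_0\in[0,T)$, put $a_k=4^{-k}$, and choose $k_0\ge1$ with $4a_{k_0}\le T-t_0$. For $k\ge k_0$, let

$$
t_k^i=t_0+ia_k\quad(1\le i\le4),\qquad J_k^i=(t_k^i,t_k^{i+1}]\quad(1\le i\le3).
$$

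*Block $k$* is $J_k^1\cup J_k^2\cup J_k^3$. Since $t_{k+1}^4=t_k^1$, block $k+1$ immediately precedes block $k$.

**Fingerprints.** Let $n_k=a_k^{-4}$. By Bertrand's postulate, we can fix a prime $m_k\in(a_k^{-6},2a_k^{-6})$. For a continuous real path $z$ defined at least on $[t_k^2,t_k^4]$, define its *digits* and its *key* in $\mathbb Z/m_k\mathbb Z$ by

$$
\begin{aligned}
\xi_{k,j}(z)&=\big\lfloor a_k^{-2}\big(z(t_k^2+ja_k^5)-z(t_k^2)\big)\big\rfloor \bmod m_k,\qquad 1\le j\le n_k,\\
r_k(z)&=\big\lfloor m_k\,\Phi\big(a_k^{-1/2}(z(t_k^4)-z(t_k^3))\big)\big\rfloor,
\end{aligned}
$$

where $\Phi$ is the standard normal distribution function. The digits depend on the increments of $z$ over $J_k^2$, and the key on its increment over $J_k^3$. The *fingerprint* of $z$ is

$$
F_k(z)=\Big(r_k(z),\ \sum_{j=1}^{n_k}\xi_{k,j}(z)\,r_k(z)^j\Big)\in\Theta_k:=(\mathbb Z/m_k\mathbb Z)^2 .
$$

**Codes.** Divide $J_k^2$ into $L_k=400k$ left-open *slots* of equal length. For each $\theta\in\Theta_{k+1}$, fix a function $c_k^\theta:J_k^2\to\{-1,1\}$, constant on each slot, such that

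$$
\operatorname{Leb}\{c_k^\theta\ne c_k^{\theta'}\}\ge a_k/4\qquad\text{for }\theta\ne\theta'. \tag{2.1}
$$

Such functions exist. By Hoeffding's inequality, a Hamming ball of radius $L_k/4$ contains at most a fraction $e^{-L_k/8}$ of $\{-1,1\}^{L_k}$. Greedy selection therefore yields at least $e^{50k}$ vectors at mutual distance at least $L_k/4$, whereas $|\Theta_{k+1}|\le2^{24k+26}\le e^{50k}$.

### 2.2. The obstruction

**Theorem 2.1.** *On a Brownian basis, let $Z$ be a Brownian motion with drift $e$. For $k\ge k_0$, let $\theta_k$ be a $\mathcal G_{t_k^2}$-measurable random variable with values in $\Theta_{k+1}$. Suppose that there are constants $\delta>0$ and $\iota\in\{-1,1\}$, and a real $\mathcal G_{t_0}$-measurable random variable $\eta$, such that*

$$
\Delta_k:=\frac1{a_k}\int_{J_k^2}\big(\delta-\iota\,c_k^{\theta_k}(t)(e_t-\eta)\big)^+\,dt\longrightarrow0\qquad\text{a.s.} \tag{2.2}
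$$

*Then*

$$
\mathbb P\{\theta_k=F_{k+1}(Z)\text{ for all large }k\}=0 .
$$

Condition (2.2) says that, on most of $J_k^2$, the position of the drift relative to $\eta$ spells out the codeword of $\theta_k$.

The proof uses the following lemma, by which equal fingerprints force nearly equal drifts. No assumption is made on the correlation between the two Brownian motions.

**Lemma 2.2.** *Let $Z,Z'$ be Brownian motions with drifts $e,e'$ in a common filtration $\mathbb H=(\mathcal H_t)$ satisfying the usual conditions. Let $|e|,|e'|\le\Lambda$ and $\delta>0$. There is a constant $C=C(\Lambda,\delta)$ such that the following hold for all $k\ge k_0$.*

*(i) If $S$ is an $\mathcal H_{t_k^3}$-measurable random subset of $\mathbb Z/m_k\mathbb Z$ with at most $n_k$ elements, then $\mathbb P\{r_k(Z)\in S\}\le Ca_k$.*

*(ii) If $\chi:J_k^2\to[-1,1]$ is an $\mathcal H_{t_k^2}$-measurable random function that is constant on each slot, then*

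$$
\mathbb P\Big\{F_k(Z)=F_k(Z'),\ \int_{J_k^2}\chi_t(e_t-e'_t)\,dt\ge\frac{\delta a_k}4\Big\}\le Cka_k .
$$

### 2.3. Proof of Lemma 2.2

Write $a=a_k$. By increasing $C$, we may assume that $k$ exceeds any given constant depending on $(\Lambda,\delta)$.

*Step 1. Proof of (i).* Let $\mathbb Q$ be the Girsanov measure that removes the drift of $Z$ on $J_k^3$. Under $\mathbb Q$, the key $r_k(Z)$ is uniform and independent of $\mathcal H_{t_k^3}$. Hence $\mathbb Q\{r_k(Z)\in S\}\le n_k/m_k\le a^2$. As $\mathbb E^{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le e^{\Lambda^2a}$, the Cauchy–Schwarz inequality gives (i).

*Step 2. Outside an event of probability at most $Ca$, equal fingerprints imply equal digits.* If the digits differ, then

$$
r\longmapsto\sum_{j=1}^{n_k}\big(\xi_{k,j}(Z)-\xi_{k,j}(Z')\big)r^j
$$

is a nonzero polynomial over a field, so it has at most $n_k$ roots. Equality of the fingerprints forces $r_k(Z)$ to be a root. Apply (i), taking for $S$ the set of roots when the digits differ and the empty set otherwise.

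*Step 3. Outside an event of probability at most $Ca$, equal digits imply*

$$
|D|<3a^2\ \text{ on }J_k^2,\qquad\text{where }D(t)=(Z-Z')(t)-(Z-Z')(t_k^2). \tag{2.3}
$$

The points $t_k^2+ja^5$ divide $J_k^2$ into $n_k$ intervals. Let $G$ be the event that, on each of them, both $Z$ and $Z'$ stay within $a^2$ of their values at the left endpoint. Since we may assume $\Lambda a^5\le a^2/2$, the Gaussian maximal inequality yields

$$
\mathbb P(G^c)\le4a^{-4}e^{-1/(8a)}\le Ca .
$$

If the digits agree, then $a^{-2}D\in m_k\mathbb Z+(-1,1)$ at each grid point. On $G$, the process $a^{-2}D$ stays within $2$ of its value at the preceding grid point. As $D(t_k^2)=0$ and $m_k>4$, induction gives $|a^{-2}D|<1$ at all grid points. This implies (2.3).

*Step 4. Proof of (ii).* On $[t_k^2,t_k^3]$, write

$$
U=\int_{t_k^2}^\cdot\chi\,dD=M+\Gamma,\qquad \Gamma=\int_{t_k^2}^\cdot\chi(e-e')\,dt,
$$

where $M$ is a square-integrable martingale. Since $\chi$ has $L_k$ steps, (2.3) implies $|U|<\rho:=6L_ka^2$ throughout the interval. Let $\tau$ be the first time that $|U|=\rho$, capped at $t_k^3$. Itô's formula gives

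$$
\mathbb E[M(\tau)^2]=\mathbb E[U(\tau)^2]-2\,\mathbb E\int_{t_k^2}^\tau U\,d\Gamma\le\rho^2+4\Lambda\rho a .
$$

We may assume $\rho\le\delta a/8$. If (2.3) holds and $\Gamma(t_k^3)\ge\delta a/4$, then $\tau=t_k^3$ and $|M(\tau)|\ge\delta a/8$. By Chebyshev's inequality, this has probability at most

$$
\frac{64(\rho^2+4\Lambda\rho a)}{\delta^2a^2}\le Cka .
$$

Adding the exceptional events of Steps 2 and 3 proves (ii). ∎

### 2.4. Proof of Theorem 2.1

The functions $\iota c_k^\theta$ also satisfy (2.1), so we may assume $\iota=1$. We may also take $e$ predictable.

*Step 1. Resampling just after $t_0$.* On a product extension, take an independent copy $\widetilde{\mathbf W}$ of $\mathbf W$. Let $\mathbb H$ be the augmented filtration of $(\zeta,\mathbf W,\widetilde{\mathbf W})$. For $N\ge k_0$, the process

$$
\mathbf W^N=\mathbf W+\int_0^\cdot\mathbf 1_{(t_0,t_N^4]}\,d(\widetilde{\mathbf W}-\mathbf W)
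$$

is an $\mathbb H$-Brownian motion. Every $\mathcal G_T$-measurable variable can be written as $R=f(\zeta,\mathbf W)$ a.s. We set $R^N=f(\zeta,\mathbf W^N)$, and use the same notation for events and processes. Note that $\eta^N=\eta$.

By martingale representation, the Brownian part of $Z$ is $\int h\cdot d\mathbf W$ with $|h|=1$. That of $Z^N$ is then $\int h^N\cdot d\mathbf W^N$. Thus $Z$ and $Z^N$ are Brownian motions with drifts $e$ and $e^N$ in $\mathbb H$. Moreover,

$$
R^N\to R\ \text{ in }L^1\qquad\text{for all }R\in L^1(\mathcal G_T). \tag{2.4}
$$

Indeed, this is clear for bounded continuous functions of $\zeta$ and of finitely many components of $\mathbf W$ at finitely many times. Such functions are dense in $L^1$, and $R\mapsto R^N$ is a linear isometry.

*Step 2. We have $\mathbb P\{F_N(Z)=F_N(Z^N)\}\le Ca_N$.* Given $\mathcal G_{t_0}$, the keys $r_N(Z)$ and $r_N(Z^N)$ are functions of the increments on $[t_0,t_N^4]$ of $\mathbf W$ and $\widetilde{\mathbf W}$, respectively. They are therefore conditionally independent. Let $r^*$ be a $\mathcal G_{t_0}$-measurable maximizer of $r\mapsto\mathbb P\{r_N(Z)=r\mid\mathcal G_{t_0}\}$. The keys agree with probability at most $\mathbb P\{r_N(Z)=r^*\}$, and Lemma 2.2(i) applies.

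*Step 3. Conclusion.* For $K\ge k_0$, let

$$
E_K=\{\theta_k=F_{k+1}(Z)\text{ and }\Delta_k\le\delta/8\text{ for all }k\ge K\}.
$$

These events increase with $K$. By (2.2), it suffices to show that $\mathbb P(E_K)\to0$.

Fix $N>K$ and set $\chi_k=\frac12\big(c_k^{\theta_k}-c_k^{\theta_k^N}\big)$, which is $\mathcal H_{t_k^2}$-measurable. Where $\chi_k\ne0$, we have

$$
\chi_k(e-e^N)=c_k^{\theta_k}(e-\eta)+c_k^{\theta_k^N}(e^N-\eta).
$$

Suppose that $E_K\cap E_K^N$ occurs and that $F_{k+1}(Z)\ne F_{k+1}(Z^N)$ for some $k\ge K$. Then $\theta_k\ne\theta_k^N$, so (2.1) gives

$$
\int_{J_k^2}\chi_k(e-e^N)\,dt\ge2\delta\,\frac{a_k}4-a_k\Delta_k-a_k\Delta_k^N\ge\frac{\delta a_k}4. \tag{2.5}
$$

If the fingerprints of $Z$ and $Z^N$ agree on block $K$, then either they agree on block $N$, or there is $k\in\{K,\dots,N-1\}$ such that they differ on block $k+1$ and agree on block $k$. By Step 2, (2.5) and Lemma 2.2(ii),

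$$
\mathbb P\big(E_K\cap E_K^N\cap\{F_K(Z)=F_K(Z^N)\}\big)\le Ca_N+C\sum_{k\ge K}ka_k .
$$

As $\Theta_K$ is finite, (2.4) shows that the left-hand side tends to $\mathbb P(E_K)$ as $N\to\infty$. Hence $\mathbb P(E_K)\le C\sum_{k\ge K}k4^{-k}$, which tends to zero. ∎

## 3. The case of an equation with bounded drift

Let $\Omega$ be the space of continuous real paths on $[0,T]$ starting at zero, with Wiener measure $\mathbb P$ and coordinate process $W$. Let $\mathcal B$ be the Banach space of bounded predictable processes on $\Omega$, with the norm of $L^\infty(dt\otimes\mathbb P)$. For $b\in\mathcal B$, every solution of

$$
dZ=b_t(Z)\,dt+dB,\qquad Z(0)=0, \tag{3.1}
$$

has the law $\mathbb P^b\sim\mathbb P$ with density $\mathcal E(\int b\,dW)_T$. In particular, the choice of a version of $b$ is immaterial.

We call $b$ *Brownian* if (3.1) has a solution on some Brownian basis. This is the case if (3.1) has a strong solution. It is also the case if the canonical filtration is generated, under $\mathbb P^b$, by any Brownian motion, or can be immersed in a Brownian filtration.

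**Theorem 3.1.** *For every $b^0\in\mathcal B$, there is a predictable process $\beta$ with values in $\{-1,1\}$ such that, for all $\varepsilon>0$, the ball*

$$
\{b\in\mathcal B:\ \|b-(b^0+\varepsilon\beta)\|_\infty<\varepsilon\}
$$

*contains no Brownian drift. In particular, the Brownian drifts are nowhere dense in $\mathcal B$.*

*Proof.* Take a Borel predictable version of $b^0$. By Lebesgue's differentiation theorem and Fubini's theorem, there is a deterministic $t_0\in(0,T)$ such that

$$
\frac1{a_k}\int_{t_0}^{t_0+4a_k}|b^0_t-b^0_{t_0}|\,dt\longrightarrow0\qquad\mathbb P\text{-a.s.} \tag{3.2}
$$

Construct the blocks with this $t_0$. Define $\beta_t(\omega)=c_k^{F_{k+1}(\omega)}(t)$ for $t\in J_k^2$, $k\ge k_0$, and $\beta_t=1$ at all other times. This process is predictable, since $F_{k+1}$ is known at time $t_k^1$.

Let $\delta:=\varepsilon-\|b-(b^0+\varepsilon\beta)\|_\infty>0$, and suppose that $Z$ solves (3.1) on a Brownian basis. Put $e=b(Z)$, $\theta_k=F_{k+1}(Z)$ and $\eta=b^0_{t_0}(Z)$. As the law of $Z$ is equivalent to $\mathbb P$, we have a.s.

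$$
c_k^{\theta_k}(t)(e_t-\eta)\ge\delta-|b^0_t(Z)-b^0_{t_0}(Z)|\qquad\text{for a.e. }t\in J_k^2,
$$

and (3.2) holds along $Z$. Thus (2.2) holds with $\iota=1$. Since $\theta_k=F_{k+1}(Z)$ for all $k$, this contradicts Theorem 2.1. ∎

**Remark 3.2.** If $b^0$ is Brownian, the radius cannot be increased, because $b^0$ lies on the boundary of the ball. The choice of norm also matters. Elementary predictable drifts admit strong solutions, and they are dense in $\mathcal B$ for the norm of $L^2(dt\otimes\mathbb P)$.

## 4. Application to hedging under uncertainty

We keep the Wiener space of Section 3, with its augmented filtration. A *parameter set* is a nonempty compact set $V\subset\mathbb R\times(0,\infty)$ such that $\{\mu:(\mu,\sigma)\in V\}$ is an interval, possibly empty or a single point, for every $\sigma$. Let $\mathcal V$ be the set of progressively measurable $V$-valued processes, and define $X^\nu$ by (1.1).

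A *strategy* assigns to each $\nu\in\mathcal V$ a real progressively measurable process $\mathfrak u[\nu]$, subject to two conditions. First, for all $s$, the processes $\mathfrak u[\nu_1]$ and $\mathfrak u[\nu_2]$ agree on $(0,s]$ a.s. on the event that $\nu_1$ and $\nu_2$ do. Second, for some $q>2$ depending on $\mathfrak u$,

$$
\sup_{\nu\in\mathcal V}\mathbb E\Big[\Big(\int_0^T|\mathfrak u[\nu]_t|^2\,dt\Big)^{q/2}\Big]<\infty. \tag{4.1}
$$

This is the class of [1], except that the exponent is not fixed and nonanticipativity is required only almost surely, as in [2]. The proofs below also apply to pointwise nonanticipativity. The wealth process is $Y_y^{\mathfrak u,\nu}=y+\int_0^\cdot\mathfrak u[\nu]\,dX^\nu/X^\nu$.

A *claim* is a bounded Borel function $g$ on $C([0,T];(0,\infty))$. As in [1], let $\Psi:\mathbb R\to\mathbb R$ be an increasing concave bijection such that $\Psi$ and $\Psi^{-1}$ have polynomial growth. For $p\in\mathbb R$, the prices are

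$$
\begin{aligned}
\pi_V(g)&=\inf\{y:\ \exists\,\mathfrak u\ \ \forall\,\nu\in\mathcal V,\ \ Y_y^{\mathfrak u,\nu}(T)\ge g(X^\nu)\text{ a.s.}\},\\
\gamma_V(g,p)&=\inf\{y:\ \exists\,\mathfrak u\ \ \forall\,\nu\in\mathcal V,\ \ \mathbb E[\Psi(Y_y^{\mathfrak u,\nu}(T)-g(X^\nu))]\ge p\}.
\end{aligned}
$$

The expectation is well defined in $[-\infty,\infty)$ by concavity. Finally, let $S_\eta(\mu,\sigma)=(\mu+\eta\sigma,\sigma)$.

**Theorem 4.1.** *Let $V,V'$ be parameter sets, and suppose that $V'$ contains two points with different volatilities. The following are equivalent.*

*(i) $\pi_{V'}(g)\le\pi_V(g)$ for all claims $g$.*

*(ii) $\pi_{V'}(g)\le\pi_V(g)$ whenever $g$ is the indicator of a compact set of paths.*

*(iii) $S_\eta(V')\subset V$ for some $\eta\in\mathbb R$.*

*If these conditions fail, there is a Borel set $A$ with $\pi_V(\mathbf 1_A)=0$ and $\pi_{V'}(\mathbf 1_A)=1$.*

Some volatility uncertainty is needed: with a single volatility, one obtains the Black–Scholes price whatever the drift.

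**Corollary 4.2.** *Among the rectangles $V=[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$ with $\underline\mu\le\overline\mu$ and $0<\underline\sigma<\overline\sigma$, the functional $\pi_V$ determines $V$.*

This includes the case $\underline\mu=\overline\mu$, so even a known constant drift affects prices.

Next, fix $0<\underline\sigma<\overline\sigma$ and let $V_\kappa=[-\kappa,\kappa]\times[\underline\sigma,\overline\sigma]$. For every claim $g$, the function $\kappa\mapsto\pi_{V_\kappa}(g)$ is bounded and nondecreasing. There is no other restriction.

**Theorem 4.3.** *Let $f:[0,\infty)\to\mathbb R$ be bounded and nondecreasing. There is a claim $g$ such that, for all $\kappa\ge0$, all $p\in\mathbb R$ and all $\Psi$ as above,*

$$
\pi_{V_\kappa}(g)=f(\kappa),\qquad \gamma_{V_\kappa}(g,p)=f(\kappa)+\Psi^{-1}(p).
$$

One may give the adverse player more freedom. In the *vector formulation*, $W$ is a $d$-dimensional Brownian motion, $d\ge1$, and $dX^\nu/X^\nu=\mu\,dt+\sigma\cdot dW$. The $\mathbb R^d$-valued process $\sigma$ is subject only to $(\mu,|\sigma|)\in V$, and the other definitions are unchanged.

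**Theorem 4.4.** *In the vector formulation, Theorem 4.1 holds with (iii) replaced by $V'\subset V$, and Theorem 4.3 holds as stated.*

By Theorem 4.1(ii), upper semicontinuous claims already detect the drift. For these claims, path dependence is essential to the failure of (1.2).

**Proposition 4.5.** *In the model (1.1), let $V=[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma]$ with $\underline\mu\le0\le\overline\mu$ and $\underline\sigma>0$. Then (1.2) holds for $g(x)=h(x(T))$ whenever $h:(0,\infty)\to\mathbb R$ is bounded and upper semicontinuous.*

### 4.1. A claim that detects the drift

We use the blocks of Section 2 with $t_0=0$. Fix points

$$
v^\pm=(\mu^\pm,\sigma^\pm)\in\mathbb R\times(\mathbb R\setminus\{0\}),\qquad w^\pm\in\mathbb R\times(0,\infty),
$$

where $w^+$ and $w^-$ have different volatilities. For $\theta\in\Theta_{k+1}$, define a deterministic step function $\nu_k^\theta=(\mu_k^\theta,\sigma_k^\theta)$ on block $k$ by

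$$
\nu_k^\theta(t)=\begin{cases}
w^\pm,& t\in J_k^1\text{ and }c_k^\theta(t+a_k)=\pm1,\\
v^\pm,& t\in J_k^2\text{ and }c_k^\theta(t)=\pm1,\\
v^+,& t\in J_k^3.
\end{cases}
$$

Thus the volatility announces $\theta$ during the first third of the block.

For a positive continuous path $x$, let

$$
[x]_t=\limsup_{n\to\infty}\sum_{1\le j\le2^nt}\big(\log x(j2^{-n})-\log x((j-1)2^{-n})\big)^2,
$$

replaced by $0$ if it is infinite. If $dX/X=\mu\,dt+\sigma\cdot d\mathbf W$ with bounded coefficients, then $[X]_t=\int_0^t|\sigma_s|^2ds$ a.s. for each $t$. Indeed, the mean square error of the $n$th sum is $O(2^{-n})$, which is summable.

We say that $x$ *displays* $\theta$ on $J_k^1$, or on block $k$, if

$$
[x]_t-[x]_{a_k}=\int_{a_k}^t|\sigma_k^\theta(s)|^2\,ds
$$

for all rational $t$ in that interval. By (2.1), at most one $\theta$ is displayed on $J_k^1$. Call it $\vartheta_k(x)$, and set $\vartheta_k(x)=(0,0)$ if there is none. This is a Borel function of $x|_{[0,2a_k]}$.

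With $\theta=\vartheta_k(x)$, define

$$
z_k(x)(t)=\int_{2a_k}^t\frac{d\log x(s)-\big(\mu_k^\theta(s)-\frac12|\sigma_k^\theta(s)|^2\big)\,ds}{\sigma_k^\theta(s)},\qquad t\in[2a_k,4a_k].
$$

The integral is defined pathwise, since the coefficients are step functions. It recovers the noise that would have produced $x$ under the announced coefficients.

Let $A=A(v^\pm,w^\pm)$ be the Borel set of paths $x$ such that, for all large $k$,

$$
x\text{ displays }\vartheta_k(x)\text{ on block }k\qquad\text{and}\qquad\vartheta_k(x)=F_{k+1}(z_{k+1}(x)). \tag{4.2}
$$

**Lemma 4.6.** *(a) For each $K\ge k_0$, there is a predictable process on $(0,4a_K]$ with values in $\{v^\pm,w^\pm\}$ such that $X^\nu\in A$ a.s. for every bounded progressively measurable extension $\nu$ of it to $[0,T]$. Here $X^\nu$ is given by (1.1).*

*(b) Let $V$ be a parameter set for which the two sets*

$$
I^\pm=\{\eta\in\mathbb R:\ (\mu^\pm+\eta\sigma^\pm,|\sigma^\pm|)\in V\}
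$$

*are disjoint. On any Brownian basis, let $dX/X=\mu\,dt+\sigma\cdot d\mathbf W$ and $X(0)=1$, where $\mu,\sigma$ are progressively measurable and $(\mu,|\sigma|)\in V$. Then $\mathbb P\{X\in A\}=0$.*

*Proof.* (a) On block $k\ge K$, set $\nu=\nu_k^{F_{k+1}(W)}$. This is predictable, as $F_{k+1}(W)$ is known at time $a_k$. Almost surely, for all $k\ge K$, the path $X^\nu$ displays $F_{k+1}(W)$ on block $k$, and $z_k(X^\nu)=W-W(2a_k)$. Hence (4.2) holds for all $k\ge K$.

(b) The sets $I^\pm$ are disjoint compact intervals, possibly empty. We can thus find constants $\eta\in\mathbb R$, $\delta>0$ and $\iota\in\{-1,1\}$ such that

$$
\iota(r-\eta)\ge\delta\ \text{ for }r\in I^+,\qquad \iota(r-\eta)\le-\delta\ \text{ for }r\in I^-. \tag{4.3}
$$

Set $\theta_k=\vartheta_k(X)$ and $(\hat\mu,\hat\sigma)=\nu_k^{\theta_k}$ on $J_k^2\cup J_k^3$. These processes are predictable, because $\theta_k$ is $\mathcal G_{2a_k}$-measurable. Consider the progressively measurable set

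$$
H=\Big\{(t,\omega):\ t\in\bigcup_{k\ge k_0}(J_k^2\cup J_k^3),\ \ |\sigma_t(\omega)|=|\hat\sigma_t(\omega)|\Big\}.
$$

By Lévy's characterization,

$$
B=\int_0^\cdot\Big(\mathbf 1_H\frac{\sigma}{\hat\sigma}+\mathbf 1_{H^c}\frac{\sigma}{|\sigma|}\Big)\cdot d\mathbf W
$$

is a Brownian motion. Define a bounded drift by

$$
e_t=\begin{cases}
(\mu_t-\hat\mu_t)/\hat\sigma_t&\text{on }H,\\
\eta+\iota\delta\,c_k^{\theta_k}(t)&\text{off }H,\text{ if }t\in J_k^2,\\
0&\text{otherwise},
\end{cases}
$$

and let $Z=B+\int_0^\cdot e_t\,dt$.

Suppose that $(t,\omega)\in H$, $t\in J_k^2$ and $c_k^{\theta_k}(t)=\pm1$. Then $(\mu^\pm+e_t\sigma^\pm,|\sigma^\pm|)=(\mu_t,|\sigma_t|)\in V$, so $e_t\in I^\pm$. In view of (4.3) and the definition of $e$ off $H$, we obtain $\iota c_k^{\theta_k}(e-\eta)\ge\delta$ on all of $J_k^2$. Hence (2.2) holds, with $\Delta_k=0$.

On $H$, the drift and diffusion coefficients of $z_k(X)$ coincide with those of $Z$. On the event that $X$ displays $\theta_k$ on block $k$, the section of $H$ a.s. has full measure in $J_k^2\cup J_k^3$. By the local property of stochastic integrals, $z_k(X)=Z-Z(2a_k)$ a.s. on that event. Therefore, up to a nullset,

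$$
\{X\in A\}\subset\{\theta_k=F_{k+1}(Z)\text{ for all large }k\},
$$

and Theorem 2.1 completes the proof. ∎

### 4.2. Proofs of the pricing theorems

We begin with two bounds that hold in both formulations. For $\nu\in\mathcal V$, let $\mathbb Q^\nu\sim\mathbb P$ have density $\mathcal E(-\int\mu|\sigma|^{-2}\sigma\cdot dW)_T$. This density has moments of all orders. By (4.1), Hölder's inequality and the Burkholder–Davis–Gundy inequality, $Y_y^{\mathfrak u,\nu}$ is a $\mathbb Q^\nu$-martingale. Using the strategy $\mathfrak u\equiv0$ for the upper bound, we obtain

$$
\sup_{\nu\in\mathcal V}\mathbb E^{\mathbb Q^\nu}[g(X^\nu)]\le\pi_V(g)\le\sup_{\nu\in\mathcal V}\ \operatorname{ess\,sup}g(X^\nu). \tag{4.4}
$$

**Proof of Theorem 4.1.** Clearly (i) implies (ii).

*Step 1. (iii) implies (i).* Define $\phi:\Omega\to\Omega$ by $\phi(\omega)(t)=\omega(t)+\eta t$. By the Cameron–Martin theorem, $\phi$ and $\phi^{-1}$ preserve nullsets and the filtration, and

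$$
\Big(\int h\,dW\Big)\circ\phi=\int(h\circ\phi)\,(dW+\eta\,dt).
$$

Given a $V'$-valued control $\nu'$, let $\nu=S_\eta(\nu'\circ\phi)\in\mathcal V$. Then $X^\nu=X^{\nu'}\circ\phi$.

Given a strategy $\mathfrak u$ for $V$, put $\mathfrak u'[\nu']=\mathfrak u[\nu]\circ\phi^{-1}$. If $\nu_1'$ and $\nu_2'$ agree on $(0,s]$ at $\omega$, then $\nu_1$ and $\nu_2$ agree on $(0,s]$ at $\phi^{-1}(\omega)$. Hence $\mathfrak u'$ is nonanticipating. By Hölder's inequality, it satisfies (4.1) with any exponent in $(2,q)$.

Finally, $Y_y^{\mathfrak u,\nu}=Y_y^{\mathfrak u',\nu'}\circ\phi$. So if $\mathfrak u$ superhedges $g$ from $y$ for $V$, then $\mathfrak u'$ does so for $V'$.

*Step 2. If (iii) fails, then $A$ exists and (ii) fails.* For $v\in V'$, the set $I(v)=\{\eta:S_\eta(v)\in V\}$ is a compact interval, possibly empty. These intervals have no common point. Since pairwise intersecting compact intervals do have a common point, there are $v^+,v^-\in V'$ with $I(v^+)\cap I(v^-)=\emptyset$.

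Choose $w^\pm\in V'$ with different volatilities, and let $A=A(v^\pm,w^\pm)$. Lemma 4.6(b) and (4.4) give $\pi_V(\mathbf 1_A)=0$. Lemma 4.6(a) gives a $V'$-valued control $\nu$ with $X^\nu\in A$ a.s., so $\pi_{V'}(\mathbf 1_A)=1$.

By inner regularity, there is a compact $A_0\subset A$ with $\mathbb Q^\nu\{X^\nu\in A_0\}>1/2$. Then (4.4) yields $\pi_V(\mathbf 1_{A_0})=0$ and $\pi_{V'}(\mathbf 1_{A_0})>1/2$. ∎

**Proof of Corollary 4.2.** If $\pi_V=\pi_{V'}$, there are $\eta,\eta'$ with $S_\eta(V')\subset V$ and $S_{\eta'}(V)\subset V'$. Then $S_{\eta+\eta'}(V)\subset V$. Iterating and using the boundedness of $V$ gives $\eta'=-\eta$, and so $V=S_\eta(V')$. The left endpoint of the section of $S_\eta(V')$ at volatility $\sigma$ is $\underline\mu'+\eta\sigma$. As $V$ is a rectangle, this does not depend on $\sigma$, and hence $\eta=0$. ∎

**Proof of Theorem 4.3.** Let $\mathcal D\subset(0,\infty)$ be a countable dense set containing all positive discontinuity points of $f$. Then

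$$
f(\kappa)=\sup\{f(c):\ c\in\mathcal D\cup\{0\},\ c\le\kappa\},\qquad\kappa\ge0. \tag{4.5}
$$

For $c\in\mathcal D$, let $A_c$ be the set constructed from $v^\pm=(\pm c,\underline\sigma)$, $w^-=(0,\underline\sigma)$ and $w^+=(0,\overline\sigma)$. Define

$$
g=f(0)+\sup_{c\in\mathcal D}\,\big(f(c)-f(0)\big)\mathbf 1_{A_c}.
$$

*Step 1. The upper bounds.* For $V_\kappa$ and $A_c$, the sets in Lemma 4.6(b) are $I^\pm=\underline\sigma^{-1}[-\kappa\mp c,\kappa\mp c]$. They are disjoint when $c>\kappa$. Since $\mathcal D$ is countable, $g(X^\nu)\le f(\kappa)$ a.s. for every $V_\kappa$-valued control $\nu$. The strategy $\mathfrak u\equiv0$ gives both upper bounds.

*Step 2. The lower bounds.* Let $c\in\mathcal D\cup\{0\}$ with $c\le\kappa$, and let $K\ge k_0$. There is a $V_\kappa$-valued control $\nu_K$ whose drift vanishes after time $4a_K$ and for which $g(X^{\nu_K})\ge f(c)$ a.s. This follows from Lemma 4.6(a) if $c>0$, and is trivial if $c=0$. By (4.4), $\pi_{V_\kappa}(g)\ge f(c)$.

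Now suppose that $\mathfrak u$ meets the loss constraint from $y$. Jensen's inequality and the Cauchy–Schwarz inequality give

$$
f(c)+\Psi^{-1}(p)\le\mathbb E[Y_y^{\mathfrak u,\nu_K}(T)]\le y+2\kappa\sqrt{a_K}\ \sup_\nu\mathbb E\Big[\Big(\int_0^T|\mathfrak u[\nu]_t|^2dt\Big)^{1/2}\Big].
$$

The supremum is finite by (4.1). Letting $K\to\infty$ yields $y\ge f(c)+\Psi^{-1}(p)$. Both lower bounds now follow from (4.5). ∎

**Proof of Theorem 4.4.** Lemma 4.6(b) covers the vector formulation, and the controls of Lemma 4.6(a) can be run on the first component of $W$. The proof of Theorem 4.3 therefore applies without change.

If $V'\subset V$, then $\pi_{V'}\le\pi_V$ by restricting strategies. Otherwise, choose $(\mu_0,\sigma_0)\in V'\setminus V$ and set $v^\pm=(\mu_0,\pm\sigma_0)$. Both values are available to the adverse player for $V'$. The set $I^+$ is an interval not containing $0$, and $I^-=-I^+$, so the two sets are disjoint. The last two paragraphs of the proof of Theorem 4.1 now apply. ∎

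### 4.3. Proof of Proposition 4.5

If $\nu$ is driftless, the wealth process is a martingale. Jensen's inequality then gives "$\ge$" in (1.2), as in [1].

For the converse, let $h_n(x)=\sup_{x'>0}\{h(x')-n|x-x'|\}$. These functions are Lipschitz on $\mathbb R$. On $(0,\infty)$, they are uniformly bounded and decrease to $h$. Let

$$
u_n(t,x)=\sup_\nu\mathbb E[h_n(X^\nu_{t,x}(T))],\qquad u=\inf_nu_n,
$$

where $X^\nu_{t,x}$ starts from $x$ at time $t$, and $\nu$ ranges over the driftless controls that depend only on the increments of $W$ after $t$. Applying [1, Theorem 4.1] to $h_n$ and letting $n\to\infty$ gives

$$
\gamma_V(g,p)\le u(0,1)+\Psi^{-1}(p). \tag{4.6}
$$

*Step 1. Dynamic programming for $u$ before time $T$.* By standard control theory, $u_n$ is continuous, satisfies the dynamic programming principle, and is a viscosity solution of

$$
-\partial_tu_n-\sup_{\sigma\in[\underline\sigma,\overline\sigma]}\tfrac12\sigma^2x^2\,\partial_{xx}u_n=0 .
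$$

By time homogeneity, we may regard $u_n$ as a solution for all $t<T$. The equation is locally uniformly parabolic for $x>0$. The interior Krylov–Safonov estimate for viscosity solutions [17] bounds a Hölder norm of $u_n$ on each compact subset of $\{t<T,\ x>0\}$ in terms of $\sup|u_n|$, $\underline\sigma$, $\overline\sigma$ and that subset.

Hence $u_n\to u$ locally uniformly for $t<T$. The laws of $X^\nu_{s,x}(s')$ are tight in $(0,\infty)$, uniformly in $\nu$, and the $u_n$ are uniformly bounded. We may therefore pass to the limit and obtain

$$
u(s,x)=\sup_\nu\mathbb E[u(s',X^\nu_{s,x}(s'))],\qquad s<s'<T. \tag{4.7}
$$

*Step 2. A nearly optimal driftless control.* Fix $\varepsilon>0$ and times $0=s_0<s_1<\cdots$ increasing to $T$. In (4.7), the left-hand side and each expectation on the right are continuous in $x$. Thus a nearly optimal control at one point is nearly optimal on a neighborhood. Using a countable cover of $(0,\infty)$ at each $s_j$, we construct inductively a driftless $\nu\in\mathcal V$ with

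$$
\mathbb E[u(s_{j+1},X^\nu(s_{j+1}))]\ge\mathbb E[u(s_j,X^\nu(s_j))]-\varepsilon2^{-j-1},\qquad j\ge0 .
$$

The function $u$ is bounded and upper semicontinuous on $[0,T]\times(0,\infty)$, and $u(T,\cdot)=h$. Fatou's lemma gives

$$
\mathbb E[h(X^\nu(T))]\ge\limsup_{j\to\infty}\mathbb E[u(s_j,X^\nu(s_j))]\ge u(0,1)-\varepsilon .
$$

Together with (4.6), this proves "$\le$" in (1.2). ∎

## References

1. Bouchard, B., Moreau, L. and Nutz, M. (2014). Stochastic target games with controlled loss. *Ann. Appl. Probab.* **24** 899–934.
2. Bouchard, B. and Nutz, M. (2016). Stochastic target games and dynamic programming via regularized viscosity solutions. *Math. Oper. Res.* **41** 109–124.
3. Ceillier, G. and Leuridan, C. (2014). Filtrations at the threshold of standardness. *Probab. Theory Related Fields* **158**. arXiv:1208.0110.
4. Dubins, L., Feldman, J., Smorodinsky, M. and Tsirelson, B. (1996). Decreasing sequences of σ-fields and a measure change for Brownian motion. *Ann. Probab.* **24** 882–904.
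5. Émery, M. (1999). On certain probabilities equivalent to coin-tossing, d'après Schachermayer. *Séminaire de Probabilités XXXIII*. Springer.
6. Émery, M. and Schachermayer, W. (2001). On Vershik's standardness criterion and Tsirelson's notion of cosiness. *Séminaire de Probabilités XXXV*. Springer.
7. Feldman, J. and Smorodinsky, M. (1997). Simple examples of non-generating Girsanov processes. *Séminaire de Probabilités XXXI*. Springer.
8. Feldman, J. and Tsirelson, B. (1996). Decreasing sequences of σ-fields and a measure change for Brownian motion. II. *Ann. Probab.* **24** 905–911.
9. Gilbert, E. N. (1952). A comparison of signalling alphabets. *Bell System Tech. J.* **31** 504–522.
10. Neufeld, A. and Nutz, M. (2013). Superreplication under volatility uncertainty for measurable claims. *Electron. J. Probab.* **18**. arXiv:1208.6486.
11. Possamaï, D., Royer, G. and Touzi, N. (2013). On the robust superhedging of measurable claims. *Electron. Commun. Probab.* **18**. arXiv:1302.1850.
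12. Schachermayer, W. (1999). On certain probabilities equivalent to Wiener measure, d'après Dubins, Feldman, Smorodinsky and Tsirelson. *Séminaire de Probabilités XXXIII* 221–239. Springer.
13. Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* **27** 701–717.
14. Soner, H. M., Touzi, N. and Zhang, J. (2011). Quasi-sure stochastic analysis through aggregation. *Electron. J. Probab.* **16**. arXiv:1003.4431.
15. Tsirelson, B. (1975). An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* **20** 416–418.
16. Tsirelson, B. (1997). Triple points: from non-Brownian filtrations to harmonic measures. *Geom. Funct. Anal.* **7** 1096–1142.
17. Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations. I. *Comm. Pure Appl. Math.* **45** 27–76.
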